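# Approximating the resolvent of an equilibrium problem by products of proximal mappings

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask when an equilibrium step can be replaced, with arbitrarily small error, by finitely many proximal steps for arbitrary convex functions. In $\mathbb R^d$ we prove that every derivative of a limit of products of proximal mappings is a limit of products of positive semidefinite contractions. Thus nonquadratic functions never help to approximate an affine mapping. For a monotone bifunction satisfying the usual conditions on a closed convex subset of $\mathbb R^d$ with nonempty interior, the resolvents are such limits for arbitrarily small parameters only if they are the proximal mappings of one convex function. In the plane we determine all affine limits. In particular, the resolvent of $f(x,y)=x_1y_2-x_2y_1$ is a limit exactly when its parameter is at least $r_*\approx32.14$. In infinite dimensions every nonexpansive mapping is a pointwise limit.

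2010 *Mathematics Subject Classification.* 47H05; 47H09; 15A23; 49J45.

*Key words and phrases.* proximal mapping; equilibrium problem; resolvent; nonexpansive mapping; product of positive contractions.

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space. A proper convex lower semi-continuous function $g:H\to(-\infty,\infty]$ and a number $\lambda>0$ determine the *proximal mapping*

$$J^g_\lambda x=\operatorname*{argmin}_{u\in H}\Big[g(u)+\frac1{2\lambda}\|u-x\|^2\Big].\tag{1.1}$$

It was introduced by Moreau [15], and Martinet [13] and Rockafellar [19] iterated it in order to minimize $g$.

For a monotone bifunction $f$ on a closed convex set $C$, the equilibrium problem asks for $x\in C$ with $f(x,\cdot)\ge0$ on $C$. Here the role of (1.1) is played by the *resolvent* $T^f_r$, $r>0$; see [8, 11]. It sends $x$ to the point $z\in C$ for which

$$f(z,y)+\frac1r\langle y-z,z-x\rangle\ge0\quad\text{for all }y\in C.\tag{1.2}$$

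In 2024, S. Tiammee and J. Tiammee [20] proposed an inertial algorithm that applies the two mappings in succession:

$$u_n=J^g_{\lambda_n}w_n,\qquad y_n=T^f_{r_n}u_n.$$

Their example takes $g(x)=x^2/2$ and $f(x,y)=x(y-x)$. For these data (1.2) gives $T^f_ru=u/(1+r)=J^g_ru$, so the equilibrium step is just one more proximal step. This suggests the following question.

*Can the equilibrium step be replaced by proximal steps, if we allow any number of them, unrelated convex functions, and an arbitrarily small error?*

Let $\mathcal P(H)$ be the closure, under pointwise convergence, of the set of finite products (compositions) of proximal mappings. The question is whether $T^f_r\in\mathcal P(H)$. Metric projections, their convex combinations, and gradient steps of size at most $1/L$ for convex functions with $L$-Lipschitz gradient are all admissible factors.

Moreau [15] characterized single proximal mappings, and Combettes [10] studied operations that preserve this class. Long products have been studied mainly for matrices. Ballantine [6] showed that a real matrix with positive determinant is a product of five positive definite matrices, but these need not be nonexpansive. Abdelgalil and Georgiou [1] interpreted such products in terms of holonomy. Kuo and Wu [12] and Oikhberg [18] described products of orthogonal projections. Products of nonlinear gradient steps serve as Lipschitz neural networks [14], and Murari, Furuya and Schönlieb [17] proved that, with additional variables, such networks approximate scalar $1$-Lipschitz functions. We know of no earlier description of even the linear members of $\mathcal P(\mathbb R^2)$.

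We obtain the following results.

1. Every derivative of a member of $\mathcal P(\mathbb R^d)$ lies in the closed semigroup $\mathcal K_d$ generated by the symmetric matrices with spectrum in $[0,1]$ (Theorem 3.1).
2. Let $C\subset\mathbb R^d$ have nonempty interior, and let $f$ satisfy (A1)–(A4) below. Then $T^f_r\in\mathcal P(\mathbb R^d)$ for arbitrarily small $r$ if and only if $T^f_r=J^g_r$ for one convex function $g$ and all $r$ (Theorem 3.2).
3. The linear members of $\mathcal P(\mathbb R^2)$ have a closed form. A rotation through $\varphi\in[0,\pi]$, multiplied by $\rho>0$, is a member exactly when $\rho\le e^{-\sqrt{\varphi(2\pi+\varphi)}}$ (Theorem 3.3).

The first result is the main one. For a finite product of smooth factors it is the chain rule. The difficulty is that the property of having all derivatives in $\mathcal K_d$ is *not* preserved by uniform limits (Example 4.3). We overcome this by using the resolvent identity, quoted as Lemma 2.1 in [20], to cut a product at any intermediate stage.

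Section 2 collects known tools. Section 3 proves these results and shows that there is no obstruction in infinite dimensions. Section 4 gives examples.

## 2. PRELIMINARIES

For a real square matrix $M$, we write $\|M\|$ for the operator norm and $\|M\|_1$ for the trace norm. We call $M$ a *contraction* if $\|M\|\le1$, and a *positive contraction* if it is symmetric with spectrum in $[0,1]$. We call $M$ *monotone* if $\langle Mx,x\rangle\ge0$ for all $x$. The principal minors of a monotone matrix are nonnegative, since its principal submatrices have no negative eigenvalue.

**Definition 2.1.** We put $\mathcal P_d=\mathcal P(\mathbb R^d)$. We denote by $\mathcal K_d$ the closure of the set of finite products of $d\times d$ positive contractions.

**Lemma 2.1** ([15]). *A mapping $P:H\to H$ is a proximal mapping if and only if it is nonexpansive and is the gradient of a convex function.*

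Hence translations, positive contractions, and convex combinations of proximal mappings are proximal mappings. So is $t^{-1}P(t\,\cdot)$, if $P$ is one and $t>0$. Composition is jointly continuous on nonexpansive mappings. It follows that $\mathcal P_d$ is a semigroup containing $\mathcal K_d$, and that

$$U\in\mathcal P_d\ \Longrightarrow\ t^{-1}\big(U(a+t\,\cdot)-b\big)\in\mathcal P_d\qquad(a,b\in\mathbb R^d,\ t>0).\tag{2.1}$$

For nonexpansive mappings of $\mathbb R^d$, pointwise and locally uniform convergence coincide. A sequence of such mappings that is bounded at one point has a convergent subsequence.

**Lemma 2.2** (resolvent identity; see [20, Lemma 2.1]). *For $0\le s<1$,*
$$J^g_1=J^g_{1-s}\circ\big((1-s)I+sJ^g_1\big).$$

**Lemma 2.3** ([8, 11]). *Let $C\subset H$ be nonempty, closed and convex. Suppose that $f:C\times C\to\mathbb R$ satisfies, for all $x,y,z\in C$:*

- (A1) $f(x,x)=0$;
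- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(x+t(z-x),y)\le f(x,y)$;
- (A4) *$f(x,\cdot)$ is convex and lower semi-continuous.*

*Then (1.2) defines a single-valued firmly nonexpansive mapping $T^f_r$ on all of $H$.*

**Lemma 2.4** (weak continuity of minors; see [16, Section 2]). *Let $U_k:\mathbb R^d\to\mathbb R^d$ have a common Lipschitz constant and converge locally uniformly to $U$. Then each minor of $DU_k$ converges weak-star in $L^\infty$ to the corresponding minor of $DU$.*

**Lemma 2.5** (Ball and James [5]). *Let $V$ be Lipschitz on a ball, with $DV\in\{M_0,M_1\}$ almost everywhere. If both values are taken on sets of positive measure, then $\operatorname{rank}(M_1-M_0)\le1$.*

The next fact belongs to the theory of products of projections [12, 18]. We include a proof for real matrices.

**Lemma 2.6.** *Every singular $d\times d$ contraction belongs to $\mathcal K_d$.*

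*Proof.* Let $\|M\|\le1$ and $Me=0$, where $\|e\|=1$. Put $E=I-ee^T$ and
$$G=\{Q\in SO(d):QE\in\mathcal K_d\}.$$
The set $\mathcal K_d$ is invariant under orthogonal conjugation, and
$$Q_1Q_2E=\big(Q_1(Q_2E)Q_1^{-1}\big)(Q_1E).$$
Hence $G$ is closed under products.

Let $Q_t$ be the rotation through $t$ in the plane of $e$ and a unit vector $u\perp e$. Applying the projections $Q_{jt/n}EQ_{-jt/n}$ for $j=0,\dots,n$ in turn gives $Q_t(EQ_{-t/n}E)^n$. The matrix $EQ_{-t/n}E$ annihilates $e$, multiplies $u$ by $\cos(t/n)$ and fixes $\{e,u\}^\perp$. Letting $n\to\infty$, we get $Q_t\in G$. These rotations generate $SO(d)$, so $G=SO(d)$.

Finally, write $M=Q|M|=QE|M|$ in polar form. Replacing $Q$ by $Q(I-2ee^T)$ if necessary, we may take $Q\in SO(d)$. ☐

## 3. MAIN RESULTS

For $d\times d$ matrices we use the following notation:

- $\delta(M)=1-\det M$;
- $\ell(M)=-\log\det M$ when $\det M>0$, so that $\delta(M)\le\ell(M)$;
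- $\sigma(E)=\sum_{i<j}(E_{ii}E_{jj}-E_{ij}E_{ji})$, the sum of the principal minors of order two.

**Lemma 3.1.** *Every $M\in\mathcal K_d$ satisfies*
$$0\le\delta(M)\le1,\qquad\|I-M\|\le4\delta(M),\qquad\|M-M^T\|\le8\delta(M)^2.$$
*If $M$ is also invertible, then $\|I-M\|_1\le\ell(M)$.*

*Proof.* By continuity we may assume that $M=P_N\cdots P_1$, where the $P_j$ are positive contractions. Then $0\le\det M\le1$.

Suppose that $M$ is invertible, and put $E_j=I-P_j$, $M_j=P_j\cdots P_1$ and $M_0=I$. Since $1-p\le-\log p$ on $(0,1]$, we have $\sum_j\|E_j\|_1\le\ell(M)$. The identity $I-M_k=\sum_{j\le k}E_jM_{j-1}$ gives $\|I-M_k\|_1\le\ell(M)$ for every $k$. Therefore
$$\Big\|I-M-\sum_jE_j\Big\|=\Big\|\sum_jE_j(M_{j-1}-I)\Big\|\le\ell(M)^2.$$
As $\sum_jE_j$ is symmetric, $\|M-M^T\|\le2\ell(M)^2$.

If $\delta(M)\le1/2$, then $\ell(M)\le2\delta(M)$ and the two norm estimates follow. If $\delta(M)>1/2$, they hold because both norms are at most $2$. ☐

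We next find a weaker estimate that survives passage to the limit.

**Lemma 3.2.** *Let $U\in\mathcal P_d$. For almost every $x$, the matrix $M=DU(x)$ satisfies*
$$0\le\delta(M)\le1,\qquad\|I-M\|\le4\delta(M),\qquad\|M-M^T\|^3\le32\,\delta(M)^2\sigma(I-M).\tag{3.1}$$

*Proof.* First let $M\in\mathcal K_d$, and write $I-M=S+W$ with $S$ symmetric and $W$ skew. Since $M$ is a contraction, $S$ is positive semidefinite. The nonzero singular values of $W$ occur in pairs, so
$$\sigma(I-M)=\sigma(S)+\sum_{i<j}W_{ij}^2\ge\|W\|^2=\tfrac14\|M-M^T\|^2.$$
Together with Lemma 3.1, this shows that $\big(M,\delta(M),\sigma(I-M)\big)$ lies in
$$\Gamma=\big\{(M,a,b):0\le a\le1,\ b\ge0,\ \|I-M\|\le4a,\ \|M-M^T\|\le32^{1/3}a^{2/3}b^{1/3}\big\}.$$
This set is closed, and it is convex because $a^{2/3}b^{1/3}$ is concave.

Convolve a proximal mapping with a smooth probability density supported in the ball of radius $\varepsilon$ about $0$. The result differs from it by at most $\varepsilon$, and its derivatives are positive contractions by Lemma 2.1. Hence $U$ is a limit of smooth nonexpansive mappings $U_k$ with $DU_k\in\mathcal K_d$ everywhere.

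Both $\delta(M)$ and $\sigma(I-M)$ are affine functions of the minors of $M$. By Lemma 2.4, the $\Gamma$-valued functions $\big(DU_k,\delta(DU_k),\sigma(I-DU_k)\big)$ converge weak-star to $\big(DU,\delta(DU),\sigma(I-DU)\big)$. The limit is therefore $\Gamma$-valued almost everywhere. ☐

Let $\mathcal S$ be the semigroup of invertible matrices that belong to $\mathcal P_d$. Each $M\in\mathcal S$ satisfies (3.1). So $\ell$ is defined, nonnegative and additive on $\mathcal S$, and it vanishes only at $I$. Since $\sigma(I-M)\le\binom d2\|I-M\|^2$, there is a constant $c_d$ with

$$\|I-M\|\le4\ell(M),\qquad\|M-M^T\|\le c_d\,\ell(M)^{4/3}\qquad(M\in\mathcal S).\tag{3.2}$$

**Lemma 3.3.** *Every $M\in\mathcal S\setminus\{I\}$ is a product of two members of $\mathcal S\setminus\{I\}$.*

*Proof.* Suppose first that $\operatorname{rank}(I-M)=1$. A contraction and its transpose have the same fixed vectors. Hence $M$ is the identity on a hyperplane and multiplies the normal vector by $\det M\in(0,1)$. Thus $M$ is a positive contraction, and $M=M^{1/2}M^{1/2}$ is the required factorization.

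Now let $\operatorname{rank}(I-M)\ge2$. Fix a ball $B$ of volume one, and put $v(V)=\int_B\det DV$. By Lemma 2.4, $v$ is continuous on the nonexpansive mappings.

Choose finite products $U_k\to M$ of proximal mappings. For $U_k=P_N\cdots P_1$, the mappings
$$\big((1-s)I+sP_j\big)P_{j-1}\cdots P_1\qquad(0\le s\le1,\ 1\le j\le N)$$
form a continuous path from $I$ to $U_k$. Each mapping $V$ on this path is a finite product of proximal mappings, and by Lemma 2.2, $U_k=ZV$ for another such product $Z$. We have $v(I)=1$ and $v(U_k)\to\det M<1$. So for large $k$ there is a factorization of this kind with
$$U_k=Z_kV_k,\qquad v(V_k)=\tfrac12(1+\det M).$$
By inserting a translation and its inverse, we may assume that $V_k(0)=0$. Then $Z_k(0)\to0$. Passing to a subsequence, we obtain $V,Z\in\mathcal P_d$ with

$$ZV=M,\qquad v(V)=\tfrac12(1+\det M).\tag{3.3}$$

Let $V$ be differentiable at $x$, and put $M'=DV(x)$. By (2.1), the mappings
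$$V^t=t^{-1}\big(V(x+t\,\cdot)-Vx\big),\qquad Z^t=t^{-1}\big(Z(Vx+t\,\cdot)-Mx\big)$$
belong to $\mathcal P_d$. They fix $0$ and satisfy $Z^tV^t=M$. As $t\downarrow0$ we have $V^t\to M'$, and $Z^t\to Z^0\in\mathcal P_d$ along a subsequence. From $Z^0M'=M$ we see that $M'$ is invertible and $Z^0=M(M')^{-1}$. Thus both $M'$ and $M(M')^{-1}$ belong to $\mathcal S$.

If the lemma failed for $M$, one of these two matrices would be $I$ at every such $x$. By Rademacher's theorem, $DV\in\{I,M\}$ almost everywhere. By (3.3), each value would be taken on half of $B$. This contradicts Lemma 2.5. ☐

**Lemma 3.4.** *Every $M\in\mathcal S$ is a product of two members of $\mathcal S$ on each of which $\ell$ equals $\ell(M)/2$.*

*Proof.* We adapt Menger's argument for the existence of metric midpoints. Consider the triples $(M_1,M_2,M_3)$ of matrices in $\mathcal P_d$ with
$$M=M_3M_2M_1,\qquad\det M_1\ge\sqrt{\det M},\qquad\det M_3\ge\sqrt{\det M}.$$
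They form a compact subset of $\mathcal S^3$ that contains $(I,M,I)$. Choose one for which $\det M_2$ is largest.

If $M_2\ne I$, write $M_2=M''M'$ as in Lemma 3.3. One of $M'M_1$ and $M_3M''$ has determinant at least $\sqrt{\det M}$. So one of the triples $(M'M_1,M'',M_3)$ and $(M_1,M',M_3M'')$ is admissible, and its middle determinant is larger. This contradiction shows that $M_2=I$. Then $\det M_1=\det M_3=\sqrt{\det M}$. ☐

These lemmas yield the main theorem.

**Theorem 3.1.** *If $U\in\mathcal P_d$ is differentiable at $x$, then $DU(x)\in\mathcal K_d$. Consequently, the following are equivalent for an affine mapping $Tx=Mx+b$ of $\mathbb R^d$:*

(a) *on some ball, $T$ is a uniform limit of finite products of proximal mappings;*

(b) $T\in\mathcal P_d$;

(c) $M\in\mathcal K_d$.

*Proof.* By (2.1), the matrix $M=DU(x)$ belongs to $\mathcal P_d$. If it is singular, Lemma 2.6 applies. Otherwise, for every $n=2^m$, repeated use of Lemma 3.4 gives
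$$M=M_n\cdots M_1,\qquad M_j\in\mathcal S,\qquad\ell(M_j)=\ell(M)/n.$$
Put $S_j=(M_j+M_j^T)/2$. Then $\|S_j\|\le1$, and $\|I-S_j\|\le4\ell(M)/n$ by (3.2). So all the $S_j$ are positive contractions when $n\ge4\ell(M)$. Telescoping and using (3.2) again, we get
$$\|M-S_n\cdots S_1\|\le\sum_{j=1}^n\|M_j-S_j\|\le c_d\,\ell(M)^{4/3}n^{-1/3}\to0.$$
Hence $M\in\mathcal K_d$.

The implications (c)⇒(b)⇒(a) are clear. Under (a), a subsequence of the products converges on $\mathbb R^d$ to a member of $\mathcal P_d$ that equals $T$ on the ball. The first assertion then gives (c). ☐

We now turn to nonlinear equilibrium problems. No smoothness is assumed.

**Theorem 3.2.** *Let $C\subset\mathbb R^d$ be closed and convex with nonempty interior, and let $f:C\times C\to\mathbb R$ satisfy (A1)–(A4). The following are equivalent:*

(a) *$T^f_{r_k}\in\mathcal P_d$ for some sequence $r_k\downarrow0$;*

(b) *there is a proper convex lower semi-continuous function $g$ with $T^f_r=J^g_r$ for all $r>0$.*

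*Proof.* Only (a)⇒(b) needs proof. Put
$$Az=\{v:f(z,y)\ge\langle v,y-z\rangle\text{ for all }y\in C\}\qquad(z\in C),$$
and $Az=\emptyset$ for $z\notin C$. By (A2), $A$ is monotone, and (1.2) says that $T^f_r=(I+rA)^{-1}$. By Lemma 2.3 and Minty's theorem, $A$ is maximal monotone. By (A1) and (A4), its domain contains $O=\operatorname{int}C$.

We use the following standard facts [7]. The operator $A$ is bounded on compact subsets of $O$. The mappings $A_r=(I-T^f_r)/r$ are monotone and Lipschitz. For $x\in O$ we have $\|A_rx\|\le\|A^0x\|$ and $A_rx\to A^0x$ as $r\downarrow0$, where $A^0x$ is the element of least norm in $Ax$.

Let $r=r_k\le1$. For almost every $x$, the matrix $E=DA_r(x)$ exists and is monotone. Expanding determinants in the principal minors of $E$, which are nonnegative, we obtain
$$\delta(I-rE)\le r\det(I+E),\qquad\sigma(rE)\le r^2\det(I+E).$$
Since $DT^f_r(x)=I-rE$, Lemma 3.2 gives
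$$\|E-E^T\|\le(32r)^{1/3}\det(I+E)\quad\text{almost everywhere}.$$

We integrate this by the area formula, a device used for monotone mappings in [3]. Let $B\subset O$ be a closed ball. The mapping $I+A_r$ is injective, so
$$\int_B\|DA_r-(DA_r)^T\|\le(32r)^{1/3}\operatorname{vol}\big((I+A_r)(B)\big).$$
The volume on the right is bounded independently of $r$. Also $A_r\to A^0$ in $L^1(B)$, by dominated convergence. Therefore the distributional derivative of $A^0$ on $O$ is symmetric. As $O$ is convex, $A^0=\nabla g$ almost everywhere for a locally Lipschitz function $g$ on $O$.

Extend $g$ by $g(y)=\liminf_{O\ni x\to y}g(x)$ on $\partial C$, and by $+\infty$ outside $C$. Let $v\in Ay$. By monotonicity, $\langle\nabla g(x)-v,x-y\rangle\ge0$ for almost every $x\in O$. By Fubini's theorem in polar coordinates about $y$, the function $g-\langle v,\cdot\rangle$ is nondecreasing along the segment $(y,x]$ for almost every $x\in O$. Thus
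$$g(x)\ge g(y)+\langle v,x-y\rangle.\tag{3.4}$$
This extends to all $x\in O$ by continuity, and then to all $x$ by the definition of the extension.

Taking $y\in O$ in (3.4) shows that $g$ is convex on $O$ and has an affine minorant. Its extension is therefore proper, convex and lower semi-continuous. Now (3.4) says that $A\subset\partial g$. By maximality $A=\partial g$, which is (b). ☐

In the plane, the criterion of Theorem 3.1 can be made explicit. Let $R_\varphi$ be the rotation through $\varphi$, and put $R=R_{\pi/2}$. The control problem below is the sub-Riemannian geodesic problem on $SL_2(\mathbb R)$, whose solutions are known; see Boscain and Rossi [9]. We repeat the short computation that we need.

**Theorem 3.3.** *A real $2\times2$ matrix $M$ belongs to $\mathcal P_2$ if and only if it is a singular contraction or*
$$M=e^{W}e^{-(W+S)}\tag{3.5}$$
*with $W$ skew and $S$ symmetric positive semidefinite. In particular, for $\rho>0$ and $|\varphi|\le\pi$,*
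$$\rho R_\varphi\in\mathcal P_2\iff\log\frac1\rho\ge\sqrt{|\varphi|\,(2\pi+|\varphi|)}.\tag{3.6}$$

*Proof.* Singular matrices are covered by Lemma 2.6. Applying the positive contractions $e^{jW/n}e^{-S/n}e^{-jW/n}$ for $j=0,\dots,n-1$ in turn gives $e^W(e^{-W/n}e^{-S/n})^n$. By the Lie product formula, this tends to (3.5).

Conversely, let $M\in\mathcal P_2$ be invertible. By Theorem 3.1, $M\in\mathcal K_2$. Write $\det M=e^{-2L}$. Let $\mathcal Z$ be the set of symmetric traceless matrices of norm at most one, and consider the control system
$$N'(t)=Z(t)N(t),\qquad N(0)=I,\qquad Z(t)\in\mathcal Z,$$
on $SL_2(\mathbb R)$. Every invertible positive contraction has the form $e^{-s}e^{sZ}$ with $s\ge0$ and $Z\in\mathcal Z$. So if $M$ is a finite product of positive contractions, the system reaches $e^LM$ at time $L$. The set $\mathcal Z$ is compact and convex, and the system is bilinear. By Filippov's compactness theorem [2, Chapter 10], the same is therefore true when $M$ is a limit of such products, and there is a least time $L_0\le L$ at which $e^LM$ is reached.

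If $L_0=0$, take $W=0$ and $S=LI$. Otherwise we apply the maximum principle [2, Chapter 12] to a time-optimal control. It provides a nowhere vanishing traceless solution of $Q'=[Z,Q]$ such that $Z(t)$ maximizes $\operatorname{tr}(Q(t)\,\cdot)$ over $\mathcal Z$ for almost every $t$. Write $Q=Y+cR$ with $Y$ symmetric and traceless. These conditions become
$$Y'=c[Z,R],\qquad c'R=[Z,Y],\qquad Y=\|Y\|Z.$$
Hence $[Z,Y]=0$, so $c$ is constant. Also $(\operatorname{tr}Y^2)'=2c\operatorname{tr}([Y,Z]R)=0$, so $\|Y\|$ is constant.

If $Y=0$, then $c\ne0$ and $2ZR=[Z,R]=0$. This gives $Z=0$, contrary to $L_0>0$. We may therefore normalize $Q$ so that $Y=Z$. Then $Z(t)=e^{-tcR}Z_0e^{tcR}$ with $\|Z_0\|=1$, and
$$N(t)=e^{-tcR}e^{t(Z_0+cR)}.$$
This gives (3.5) with $W=-L_0cR$ and $S=LI-L_0Z_0$.

To prove (3.6), write $W=\kappa R$ and $S=LI+Z$, where $Z$ is symmetric and traceless and $z=\|Z\|\le L$. Put $X=\kappa R+Z$. Since $RZ=-ZR$, we have $X^2=-\omega^2I$ with $\omega^2=\kappa^2-z^2$. The matrix (3.5) is thus
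$$e^{-L}R_\kappa\Big(\cos\omega\,I-\frac{\sin\omega}{\omega}X\Big),$$
where $\omega$ may be imaginary and the quotient is $1$ at $\omega=0$.

Suppose that this matrix equals $\rho R_\varphi$. Comparing determinants gives $\rho=e^{-L}$. The last factor is then a rotation, so its symmetric traceless part vanishes. Hence $z=0$, or $\omega^2=k^2\pi^2$ for an integer $k\ge1$.

If $z=0$, then $\varphi=0$ and the inequality in (3.6) holds. Otherwise $|\kappa|=k\pi+\psi$ with $\psi>0$, and $R_\varphi=(-1)^kR_\kappa=R_{\pm\psi}$, the sign being that of $\kappa$. Therefore $\psi\ge|\varphi|$, and
$$L^2\ge z^2=\psi(2k\pi+\psi)\ge|\varphi|(2\pi+|\varphi|).$$

Conversely, if the inequality in (3.6) holds, take $L=\log(1/\rho)$, $z^2=|\varphi|(2\pi+|\varphi|)$ and $\kappa=(\pi+|\varphi|)\operatorname{sgn}\varphi$. ☐

By (3.6), the matrix $(I+rR)^{-1}=\cos\varphi\,R_{-\varphi}$, where $\varphi=\arctan r$, belongs to $\mathcal P_2$ exactly when
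$$h(\varphi):=-\log\cos\varphi-\sqrt{\varphi(2\pi+\varphi)}\ge0.$$
The function $h$ is strictly convex on $[0,\pi/2)$. It vanishes at $0$, is negative just to the right of $0$, and tends to $+\infty$ at $\pi/2$. So it has exactly one positive zero $\varphi_*$. We put $r_*=\tan\varphi_*$.

**Corollary 3.1.** *Let $f(x,y)=\langle Ax+b,y-x\rangle$ on $\mathbb R^d$, where $A\ne0$ is a monotone matrix with least nonzero singular value $s$.*

(i) *If $rs\ge e^{\sqrt3\pi}$, then $T^f_r\in\mathcal P_d$.*

(ii) *If $A$ is skew, then $T^f_r\in\mathcal P_d$ when $rs\ge r_*$, and $T^f_r\notin\mathcal P_d$ when $r\|A\|\le2$.*

(iii) *If $A$ is skew and $d=2$, then $T^f_r\in\mathcal P_2$ if and only if $r\|A\|\ge r_*$.*

*Proof.* By Theorem 3.1, we must decide whether $M=(I+rA)^{-1}$ lies in $\mathcal K_d$. Part (iii) has just been proved. For the other parts, note that an orthogonal direct sum of members of $\mathcal K_m$ and $\mathcal K_n$ lies in $\mathcal K_{m+n}$.

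(i) Since $\ker A=\ker A^T$, we may split off the kernel and assume that $A$ is invertible. Then $\det M>0$ and $\|M\|\le1/(rs)\le\rho_0:=e^{-\sqrt3\pi}$. The polar decomposition gives $M=(\rho_0Q)(|M|/\rho_0)$ with $Q\in SO(d)$. The second factor is a positive contraction. The first is an orthogonal direct sum of blocks $\rho_0R_\varphi$ and possibly the scalar $\rho_0$. It lies in $\mathcal K_d$ by (3.6) and Theorem 3.1.

(ii) The matrix $rA$ is an orthogonal direct sum of blocks $t_jR$, with $rs\le t_j\le r\|A\|$, and possibly a zero block. So the first assertion follows from (iii). For the second, put $u_j=t_j/\sqrt{1+t_j^2}\le2/\sqrt5$. Then
$$\|I-M\|_1=2\sum_ju_j,\qquad\ell(M)=-\sum_j\log(1-u_j^2).$$
The function $-u^{-1}\log(1-u^2)$ is increasing, and at $u=2/\sqrt5$ it equals $\frac{\sqrt5}2\log5<2$. Thus $\ell(M)<\|I-M\|_1$, and Lemma 3.1 shows that $M\notin\mathcal K_d$. ☐

The obstructions above depend on the determinant, and they disappear in infinite dimensions. The proof combines two classical devices: interpolation of squared distances (compare [4]) and rotation by many projections.

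**Proposition 3.1.** *If $\dim H=\infty$, then every nonexpansive mapping $T:H\to H$ belongs to $\mathcal P(H)$.*

*Proof.* Fix $x_1,\dots,x_N\in H$ and $\varepsilon>0$. Choose orthonormal vectors $e_i$ orthogonal to all $x_j$ and $Tx_j$, and put $a_i=x_i+\varepsilon e_i$ and $b_i=Tx_i+\varepsilon e_i$. The Gram matrices $G_0$ of $(a_i)$ and $G_1$ of $(b_i)$ are positive definite. Since $T$ is nonexpansive, $D=G_0-G_1$ satisfies $D_{ii}+D_{jj}\ge2D_{ij}$.

Put $G_s=G_0-sD$ for $0\le s\le1$. Let $X(s):\mathbb R^N\to H$, with columns $a_i(s)$, solve
$$X'=-\tfrac12XG_s^{-1}D,\qquad a_i(0)=a_i.$$
Both $X^*X$ and $G_s$ solve $Y'=-\frac12(DG_s^{-1}Y+YG_s^{-1}D)$ with initial value $G_0$, so they are equal. Thus the vectors $v_i=-a_i'$ satisfy $\langle v_i(s),a_j(s)\rangle=D_{ij}/2$. Define
$$g_s(x)=\max_i\big(\langle v_i(s),x\rangle-D_{ii}/4\big).$$
At $x=a_j(s)$ the maximum is attained for $i=j$. Hence $J^{g_s}_\tau\big(a_j(s)+\tau v_j(s)\big)=a_j(s)$. Moreover, $a_j(s-\tau)=a_j(s)+\tau v_j(s)+O(\tau^2)$ uniformly in $s$. With $\tau=1/n$, applying $J^{g_s}_\tau$ for $s=\tau,2\tau,\dots,1$ therefore takes $a_j$ to within $O(\tau)$ of $a_j(1)$.

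Next, suppose that two families $(p_i)$ and $(q_i)$ have equal Gram matrices and orthogonal spans. Project successively onto the spans of $(\cos t\,p_i+\sin t\,q_i)_i$ for $t=k\pi/(2n)$, $k=1,\dots,n$. This takes $p_i$ to $\cos^n(\pi/(2n))\,q_i$, which tends to $q_i$. We use this twice to pass from $(a_i(1))$ to $(b_i)$, by way of a family with Gram matrix $G_1$ that is orthogonal to both.

We obtain a finite product $U$ of proximal mappings with $\|Ua_i-b_i\|\le\varepsilon$ for all $i$. Then $\|Ux_i-Tx_i\|\le3\varepsilon$. ☐

**Remark 3.1.**

(i) By (3.6), the mapping $-\rho I$ of the plane, $\rho>0$, belongs to $\mathcal P_2$ exactly when $\rho\le e^{-\sqrt3\pi}\approx0.00433$. Without the requirement that the factors be nonexpansive, five linear factors suffice for every $\rho$ by [6].

(ii) We do not give a closed form for $\mathcal K_d$ when $d\ge3$. For nonaffine mappings, the condition in Theorem 3.1 is necessary but not sufficient, as Example 4.3 shows.

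## 4. NUMERICAL EXAMPLES

**Example 4.1.** Let $H=C=\mathbb R^2$ and $f(x,y)=x_1y_2-x_2y_1=\langle Rx,y-x\rangle$. Then $T^f_r=(I+rR)^{-1}$. The table compares the two sides of (3.6), with $\varphi=\arctan r$.

| $r$ | $\frac12\log(1+r^2)$ | $z=\sqrt{\varphi(2\pi+\varphi)}$ | $T^f_r\in\mathcal P_2$ |
|---|---|---|---|
| 1 | 0.3466 | 2.3562 | no |
| 10 | 2.3076 | 3.3775 | no |
| 32 | 3.4662 | 3.4704 | no |
| 33 | 3.4970 | 3.4717 | yes |
| 100 | 4.6052 | 3.4990 | yes |

Solving $h(\varphi)=0$ gives $r_*\approx32.14$. For $r<r_*$, Theorem 3.1 shows that products of proximal mappings cannot approximate $T^f_r$ on any ball.

For $r\ge r_*$, the proof of Theorem 3.3 gives explicit factors. Let $e_j$ be the unit vector with argument $-j(\pi+\varphi)/n$, and apply the relaxed projections
$$I-(1-e^{-2z/n})\,e_je_j^T,\qquad j=0,\dots,n-1.$$
Their product tends to $e^{-z}R_{-\varphi}$. One further proximal step, multiplication by $e^z\cos\varphi\le1$, yields $T^f_r$ in the limit.

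**Example 4.2.** For a nonlinear problem, no parameter need be large enough. On $\mathbb R^2$ let $Ax=\|x\|^2(I+R)x$ and $f(x,y)=\langle Ax,y-x\rangle$. For $x\ne0$, in the basis $x/\|x\|$, $Rx/\|x\|$,
$$DA(x)=\|x\|^2\begin{pmatrix}3&-1\\3&1\end{pmatrix}.$$
This matrix is monotone and not symmetric. So $f$ satisfies (A1)–(A4), and $A$ is not a gradient.

By homogeneity, $t^{-1}T^f_r(t\,\cdot)=T^f_{rt^2}$. If one resolvent belonged to $\mathcal P_2$, then all would by (2.1), contrary to Theorem 3.2. Hence $T^f_r\notin\mathcal P_2$ for every $r>0$.

**Example 4.3.** Let $\varepsilon=10^{-3}$ and $c=\sqrt{2\varepsilon-\varepsilon^2}$. Let $\chi$ be a primitive of the characteristic function of $\bigcup_{n\in\mathbb Z}[n,n+\varepsilon]$, and put
$$U(x_1,x_2)=\big((1-\varepsilon)x_1+c\chi(x_2),\ x_2-\chi(x_2)\big).$$
Wherever it exists, $DU$ is one of the matrices
$$\begin{pmatrix}1-\varepsilon&0\\0&1\end{pmatrix},\qquad\begin{pmatrix}1-\varepsilon&c\\0&0\end{pmatrix}.$$
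Both lie in $\mathcal K_2$, the second by Lemma 2.6. As $t\to\infty$, the mappings $t^{-1}U(t\,\cdot)$ converge uniformly to
$$M=\begin{pmatrix}1-\varepsilon&c\varepsilon\\0&1-\varepsilon\end{pmatrix}.$$
Here $\delta(M)=c^2$ and $c<1/16$, so
$$\|M-M^T\|=c\varepsilon\ge c^3/2>8c^4=8\delta(M)^2.$$
By Lemma 3.1, $M\notin\mathcal K_2$. Thus the condition $DU\in\mathcal K_2$ does not pass to uniform limits. By (2.1) and Theorem 3.1, we also conclude that $U\notin\mathcal P_2$, although all its derivatives belong to $\mathcal P_2$.
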